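# Probabilities of Causation: from One Set Identity to Sharp Closed-Form Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation (PoCs) describe how a single individual would respond to several treatments. Shu, Wang and Li bounded them in closed form for multi-valued treatments and outcomes, and Shu and Li later proved those bounds tight using a reduced linear program and the max-flow/min-cut theorem. This paper gives a simpler proof of both results. The event of interest is an observable set from which $k$ sets of known probability have been removed, where the $j$-th set avoids the units that received treatment $j$. Soundness then follows from the union bound and one count. The lower bound is attained by placing the $k$ sets end to end on a circle and rotating them by an explicit amount. One argument covers all four families of PoCs in every dimension, with no linear programming or network flows.

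## 1 Introduction

In medicine, marketing and law, one often needs to know how an individual would have fared under a treatment that was not given. Probabilities of causation make such questions quantitative. They underlie, for instance, the unit selection model of Li and Pearl [2019] and the account of personalized decisions by Mueller and Pearl [2022].

Pearl [1999] defined the three binary PoCs within Structural Causal Models (SCMs). Tian and Pearl [2000] found their tight bounds from experimental and observational data, using the linear program of Balke [1995]. For non-binary variables, Li and Pearl [2024] obtained recursive bounds, which are not always tight.

Shu, Wang and Li [2025] replaced the recursion by closed forms. Their main theorem bounds the probability of necessity and sufficiency, PNS($k$), and three companion theorems add evidence about the observed treatment and outcome. Each of the four is proved by its own expansion into sums of joint probabilities. Tightness was left as a conjecture.

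More recently, Shu and Li [2026] proved the conjecture and combined the four families into one formula. Theirs is the closest earlier work. Their treatment of the upper bound is short, and we keep its allocation step. Their lower bound takes much more work: it is converted into a flow problem, whose $2^k$ candidate cuts are then pruned and evaluated. For a single counterfactual term, Deja [2026] derived the lower bounds from a Bonferroni inequality among the units that did not receive the treatment, and showed that they are attained.

In this paper, we track the units that fail a counterfactual requirement without being seen to fail it. This makes the lower bound as easy as the upper bound. The bounds and their tightness are due to the authors above, and our contribution is the proof.

### 1.1 Key Contributions

- We prove the four bound theorems of Shu, Wang and Li [2025] together, in a few lines, from one set identity.
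- We attain the lower bound by an explicit rotation, which replaces the whole flow and cut argument of Shu and Li [2026].
- We allow arbitrary cardinalities, target outcomes and factual evidence from the start, so no reduction between queries is needed.

## 2 Preliminaries

Let the treatment $X$ take values $x_1,\dots,x_n$, and let the outcome $Y$ take finitely many values. An SCM defines $X$ and the potential outcomes $Y_{x_1},\dots,Y_{x_n}$ on one probability space, whose points we call *units*. These variables satisfy *consistency*: $Y=Y_{x_j}$ whenever $X=x_j$ [Galles and Pearl, 1998]. Conversely, every joint distribution of $(X,Y_{x_1},\dots,Y_{x_n})$ comes from an SCM, obtained by taking this vector as the exogenous variable.

We write $y_x$ for the event $Y_x=y$. The *data* are all the experimental probabilities $P(y_x)$ and all the observational probabilities $P(x,y)$. An SCM is *compatible* if it reproduces the data, and we assume that at least one is. Bounds are *sound* if they hold in every compatible SCM. They are *tight* if every value between them, endpoints included, occurs in some compatible SCM.

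Fix $1\le k\le n$ and target outcomes $z_1,\dots,z_k$, not necessarily distinct. Fix also a *factual event* $E$, meaning any event determined by $(X,Y)$. We study the probability of

$$S=E\cap\{Y_{x_1}=z_1,\dots,Y_{x_k}=z_k\}.$$

**Definition 1 (Hidden successes, hidden failures and candidates).** For $1\le j\le k$, the hidden successes and hidden failures of treatment $x_j$ are

$$D_j=\{X\ne x_j,\ Y_{x_j}=z_j\},\qquad F_j=\{X\ne x_j,\ Y_{x_j}\ne z_j\}.$$

The candidates are the units of $E$ that are not observed to miss a target:

$$G=E\setminus\bigcup_{j\le k}\{X=x_j,\ Y\ne z_j\},\qquad G_i=G\cap\{X=x_i\}\quad(1\le i\le n).$$

The data determine the probabilities of all these events. The numbers $g=P(G)$ and $g_i=P(G_i)$ are observational, and consistency gives

$$d_j:=P(D_j)=P({z_j}_{x_j})-P(x_j,z_j),\qquad f_j:=P(F_j)=1-P(x_j)-d_j .$$

We put $f=f_1+\dots+f_k$.

A unit with $Y_{x_j}\ne z_j$ either received $x_j$, in which case $Y\ne z_j$, or lies in $F_j$. Hence

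$$\boxed{\,S=G\setminus(F_1\cup\dots\cup F_k).\,}\tag{1}$$

## 3 Main Results

We first state the main theorem of Shu, Wang and Li [2025, Theorem 2], together with its tightness [Shu and Li, 2026]. We then give the general form in which we prove it. Complete proofs are in the appendix.

In Sections 3.1 and 3.3, $Y$ has values $y_1,\dots,y_n$, and we abbreviate

$$w_j=P({y_j}_{x_j})+P(x_j)-P(x_j,y_j).$$

Throughout, $T$ ranges over the subsets of $\{1,\dots,k\}$ with at least two elements.

### 3.1 Probability of necessity and sufficiency($k$)

**Theorem 2 (PNS($k$)).** The following bounds are sound and tight:

$$
\max\left\{\begin{array}{l}
0,\\[2pt]
\sum_{j\le k}P({y_j}_{x_j})-k+1,\\[2pt]
\sum_{j\le k,\,j\ne i}w_j+P(x_i,y_i)-k+1,\quad i\le k
\end{array}\right\}\le P({y_1}_{x_1},\dots,{y_k}_{x_k}),
$$

$$
\min\left\{\begin{array}{l}
\sum_{j\le k}P(x_j,y_j)+\sum_{j>k}P(x_j),\\[2pt]
P({y_j}_{x_j}),\quad j\le k,\\[2pt]
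\frac1{|T|-1}\sum_{j\in T}\big[P({y_j}_{x_j})-P(x_j,y_j)\big],\quad\text{all }T
\end{array}\right\}\ge P({y_1}_{x_1},\dots,{y_k}_{x_k}).
$$

The original statement lists the elements of $T$ as $t_0,\dots,t_m$. These indices must be distinct, as the original proof assumes and as Shu and Li [2026] point out.

### 3.2 Probability of causation with arbitrary evidence

**Theorem 3 (General form).** For any targets and any factual event, the bounds $L\le P(S)\le U$ are sound and tight, where

$$L=\max\Big\{0,\ \ g-f,\ \ \max_{i\le k}\,(g_i-f+f_i)\Big\},$$

$$U=\min\Big\{g,\ \ \min_{j\le k}\,(g_j+d_j),\ \ \min_T\frac{\sum_{j\in T}d_j}{|T|-1}\Big\}.$$

When $k=1$ there is no set $T$, and the last term is omitted. Theorem 2 is the case in which $E$ is the whole space and $z_j=y_j$.

### 3.3 Probabilities of substitute, replacement and necessity

Other choices of $E$ give Theorems 3–5 of Shu, Wang and Li [2025].

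**Theorem 4 (PSub($k,p$) and PN($k,p,q$)).** Let $p>k$, and let $E$ be $\{X=x_p\}$ or $\{X=x_p,Y=y_q\}$. The following bounds are sound and tight:

$$
\max\Big\{0,\ \sum_{j\le k}w_j+P(E)-k\Big\}\le P({y_1}_{x_1},\dots,{y_k}_{x_k},E)\le\min\Big\{P(E),\ \min_{j\le k}\big[P({y_j}_{x_j})-P(x_j,y_j)\big]\Big\}.
$$

**Theorem 5 (PRep($k,q$)).** Let $\gamma=P(x_q,y_q)+\sum_{j>k,\,j\ne q}P(x_j,y_q)$. The following bounds are sound and tight:

$$
\max\left\{\begin{array}{l}
0,\\[2pt]
\sum_{j\le k}w_j+\gamma-k,\\[2pt]
\sum_{j\le k,\,j\ne q}w_j+P(x_q,y_q)-k+1\quad\text{if }q\le k
\end{array}\right\}\le P({y_1}_{x_1},\dots,{y_k}_{x_k},y_q),
$$

$$
\min\left\{\begin{array}{l}
\gamma,\\[2pt]
P({y_q}_{x_q})\quad\text{if }q\le k,\\[2pt]
P({y_j}_{x_j})-P(x_j,y_j),\quad j\le k,\ j\ne q
\end{array}\right\}\ge P({y_1}_{x_1},\dots,{y_k}_{x_k},y_q).
$$

### 3.4 Equivalence classes and replaceability

Shu, Wang and Li [2025, Theorems 6 and 7] reach other queries through two transfer principles. Theorem 3 already does the work of both. Adding outcome values that never occur, or treatment values that are never received, changes none of the numbers in $L$ and $U$. Replacing a target is just another choice of $z_j$.

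For PRep, a new target can change which observational cells make up $G$, so $G$ must be recomputed. For example, let $n=k=2$, let $X$ be uniform, and let every potential outcome equal $y_1$. Then $P({y_1}_{x_1},{y_1}_{x_2},y_1)=1$. The correct term is $g=1$, whereas keeping the old term $\gamma=P(x_1,y_1)$ would give $1/2$.

## 4 Examples

We illustrate the proof on the two data sets of Shu, Wang and Li [2025].

### 4.1 Three Treatments for Hypertension

The query is $P({y_3}_{x_1},{y_1}_{x_2},{y_2}_{x_3})$. Table 1 gives the relevant quantities.

| $j$ | $P({z_j}_{x_j})$ | $P(x_j)$ | $g_j$ | $d_j$ | $f_j$ |
|---|---|---|---|---|---|
| 1 | 693 | 200 | 1 | 692 | 8 |
| 2 | 810 | 118 | 45 | 765 | 17 |
| 3 | 669 | 582 | 483 | 186 | 132 |

*Table 1: The medical data, in multiples of $1/900$.*

Of the 483 candidates who received $x_3$, hidden failures can remove at most $8+17$. This is the binding lower term, so $L=458/900\approx0.509$. The binding upper term is $U=g=529/900\approx0.588$.

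To attain $L$, the construction of Appendix A.2 uses a circle of length $458+157=615$. It places $G_1,G_2,G_3$ on $[0,1)$, $[1,46)$ and $[46,529)$. The three failure arcs are $[504,512)$, $[512,529)$ and $[529,615)\cup[0,46)$. Each avoids the candidates of its own treatment, and exactly the 458 candidates in $[46,504)$ survive.

### 4.2 Four Levels of Academic Support

The query is $P({y_1}_{x_1},{y_2}_{x_2},{y_2}_{x_3},x_4,y_2)$. In multiples of $1/1200$, the data give

$$g=436,\qquad (f_1,f_2,f_3)=(98,38,285),\qquad (d_1,d_2,d_3)=(713,1047,739).$$

Every candidate received $x_4$, so all 421 hidden failures can fall on different candidates. The exact range is $[15/1200,\,436/1200]$. Conditionally on $(x_4,y_2)$, it is $[15/436,\,1]\approx[0.0344,\,1]$. The value $0.344$ printed in the original has a misplaced decimal point.

## 5 Comparison with Earlier Proofs

Table 2 lists what each proof needs at each stage.

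| Stage | Shu, Wang and Li [2025] | Shu and Li [2026] | This paper |
|---|---|---|---|
| Lower bound holds | Sums over cells added and subtracted, then Fréchet inequalities | Fréchet inequalities per treatment group, then network cuts | Union bound in (1) |
| Upper bound holds | Expansions over response patterns for $m=1,2$, and larger $m$ by analogy | Constraints per treatment group, then summation | Two inclusions and one count |
| Building an SCM | Not needed | Equivalence of two linear programs | Cutting a set into pieces |
| Lower bound attained | Conjectured | Arrangement per group, max-flow/min-cut, pruning and evaluation of cuts | One rotation |
| Upper bound attained | Conjectured | Allocation, table of masses, arrangement per group | The same allocation, then a choice of subsets |

*Table 2: Ingredients of the three proofs.*

The main saving over Shu and Li is in the lower bound and in the construction of models. For the upper bound, our count is the pointwise form of their Corollary 9, and our allocation is their Lemma 10, which we reprove. The numbers $f_j$ occur in their paper as slack terms used to discard cuts. They also lay arcs on a circle, separately within each treatment group, with lengths supplied by a maximum flow. Using one circle for all groups is what removes the need for the flow.

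The rotation has its roots in scheduling. Our circumference $\max\{f,g,\max_i(g_i+f_i)\}$ is the optimal finishing time of a two-machine open shop [Gonzalez and Sahni, 1976], a problem also treated through cyclic job orders by Soper [2015]. Our offset is the idle-time expression of Johnson [1954] for two machines. We verify directly the one inequality we need, and assume none of these results.

## 6 Conclusion

We have derived the closed-form bounds on multi-valued PoCs, and their tightness, from identity (1). The data fix the size of each hidden-failure set and one treatment group that it must avoid, and they impose nothing else on these sets. The lower bound arises when the sets cover as many candidates as possible, and the upper bound when they cover as few as possible.

Assumptions such as monotonicity tie the hidden-failure sets to one another. It would be useful to know which of these assumptions still admit an equally direct construction.

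## A Supplemental material

Section A.1 and the substitutions in Section A.3 prove the four bound theorems of Shu, Wang and Li [2025]. Section A.2 is needed only for tightness.

### A.1 Soundness

**Theorem 3, first part.** *Every compatible SCM satisfies $L\le P(S)\le U$.*

*Proof.* By (1), $G$ is covered by $S,F_1,\dots,F_k$. To cover $G_i$ we may omit $F_i$, which is disjoint from it. The union bound gives

$$g\le P(S)+f,\qquad g_i\le P(S)+f-f_i\quad(i\le k).$$

Since also $P(S)\ge0$, we have $P(S)\ge L$.

The inclusions $S\subseteq G$ and $S\subseteq G_j\cup D_j$ give $P(S)\le g$ and $P(S)\le g_j+d_j$. Finally, a unit of $S$ receives only one treatment, so it lies in all but at most one of $D_1,\dots,D_k$. Thus

$$(|T|-1)\,\mathbf 1_S\le\sum_{j\in T}\mathbf 1_{D_j},$$

and taking expectations gives the remaining terms of $U$. ∎

### A.2 Tightness

**Theorem 3, second part.** *Every value in $[L,U]$ equals $P(S)$ in some compatible SCM.*

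*Proof.* The data and $P(S)$ are linear in the distribution of $(X,Y_{x_1},\dots,Y_{x_n})$. By taking mixtures, it is enough to attain $L$ and $U$.

Let the units be the points of $[0,1)$, with length as probability. All sets below are finite unions of half-open intervals, so each can be cut into pieces of any prescribed lengths with the right total. Define $(X,Y)$ by cutting $[0,1)$ into pieces of lengths $P(x,y)$. This fixes $G$ and the $G_i$. For $j\le k$, the set $\{X\ne x_j\}$ has length $d_j+f_j$.

**Step 1: any sets $F_j\subseteq\{X\ne x_j\}$ of lengths $f_j$ $(j\le k)$ are the hidden failures of a compatible SCM.**

For each $j\le n$, let $r_j(y)=P(y_{x_j})-P(x_j,y)$. In an SCM that generates the data, this is $P(y_{x_j},X\ne x_j)$. So the $r_j(y)$ are nonnegative and sum over $y$ to $1-P(x_j)$.

Cut $\{X\ne x_j\}$ into pieces of lengths $r_j(y)$. When $j\le k$, take the piece for $z_j$ to be $\{X\ne x_j\}\setminus F_j$, which has the required length $d_j=r_j(z_j)$. Set $Y_{x_j}=y$ on the piece for $y$, and $Y_{x_j}=Y$ on $\{X=x_j\}$. Consistency holds, and $\{Y_{x_j}=y\}$ has length $r_j(y)+P(x_j,y)=P(y_{x_j})$, as required.

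By (1) and soundness, it remains to choose the $F_j$ so that the uncovered part of $G$ has length at most $L$, and then to choose them so that it has length at least $U$.

**Step 2: attaining $L$.**

Put $f_j=0$ for $j>k$, and let

$$M=L+f=\max\Big\{f,\ g,\ \max_{i\le n}\,(g_i+f_i)\Big\}.$$

The indices $i>k$ do not affect the maximum, because $g_i\le g$. If $M=0$, then $g=0$ and $P(S)=0=L$, so assume $M>0$. Define

$$a_j=g_1+\dots+g_j,\qquad b_j=f_1+\dots+f_j,\qquad t=\max_{1\le i\le n}\,(a_i-b_{i-1}),$$

with $a_0=b_0=0$. For all $1\le i,j\le n$,

$$(a_i-a_{j-1})+(b_j-b_{i-1})\le M.\tag{2}$$

Indeed, if $i>j$, the second bracket is at most $0$ and the first is at most $g$. If $i<j$, the first is at most $0$ and the second is at most $f$. If $i=j$, the sum is $g_j+f_j$.

The definition of $t$ gives $a_j\le t+b_{j-1}$. Maximizing (2) over $i$ gives $t+b_j\le a_{j-1}+M$. Therefore

$$J_j:=[\,t+b_{j-1},\ t+b_j)\ \subseteq\ [\,a_j,\ a_{j-1}+M).\tag{3}$$

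Now read all intervals on the circle $\mathbb R/M\mathbb Z$. Since $g\le M$, we can identify $G$ with the arc $[0,g)$, preserving length, so that $G_j$ becomes $[a_{j-1},a_j)$. The right side of (3) is the complement of this last arc, so $J_j$ misses $G_j$.

For $j\le k$, the set $J_j\cap G$ is therefore a subset of $\{X\ne x_j\}$ of length at most $f_j$. Enlarge it within $\{X\ne x_j\}$ to a set $F_j$ of length exactly $f_j$. The arcs $J_1,\dots,J_k$ are consecutive and have total length $f\le M$, so they leave exactly $M-f=L$ of the circle uncovered. Hence the $F_j$ leave at most $L$ of $G$ uncovered.

**Step 3: attaining $U$.**

As in Shu and Li [2026], choose numbers $u_1,\dots,u_n$ with sum $U$ such that

$$\max\{0,\,U-d_j\}\le u_j\le g_j\quad(j\le k),\qquad 0\le u_j\le g_j\quad(j>k).$$

This is possible for three reasons:

- Each range is nonempty, because $U\le g_j+d_j$ for $j\le k$.
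- The upper ends sum to $g\ge U$.
- The lower ends sum to $\sum_{j\in I}(U-d_j)$, where $I=\{j\le k:d_j<U\}$. This is at most $U$, trivially if $|I|\le1$, and by the term $T=I$ of $U$ otherwise.

Let $K\subseteq G$ consist of a piece of length $u_j$ from each $G_j$. For $j\le k$, the set $\{X\ne x_j\}\setminus K$ has length $d_j+f_j-(U-u_j)\ge f_j$, so we can choose $F_j$ inside it. Then $K$, which has length $U$, is left uncovered. ∎

### A.3 The four families

In each case we substitute $z_j=y_j$ into Theorem 3, so that

$$f_j=1-w_j,\qquad d_j=P({y_j}_{x_j})-P(x_j,y_j).$$

*Proof of Theorem 2.* Let $E$ be the whole space. Then $g_j=P(x_j,y_j)$ for $j\le k$, and $g_j=P(x_j)$ for $j>k$. In particular $g_j+d_j=P({y_j}_{x_j})$ for $j\le k$, and $U$ is the stated upper bound. Since $g=1-\sum_{j\le k}[P(x_j)-P(x_j,y_j)]$, we also have

$$g-f=\sum_{j\le k}P({y_j}_{x_j})-k+1,\qquad g_i-f+f_i=P(x_i,y_i)+\sum_{j\le k,\,j\ne i}w_j-k+1.$$

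So $L$ is the stated lower bound. ∎

*Proof of Theorems 4 and 5.* In Theorem 4, we have $g=P(E)$ and $g_1=\dots=g_k=0$. In Theorem 5, we have $g=\gamma$ and $g_j=0$ for $j\le k$, $j\ne q$. If $q\le k$, then also $g_q=P(x_q,y_q)$ and $g_q+d_q=P({y_q}_{x_q})$.

In both cases, at most one of $g_1,\dots,g_k$ is nonzero. Every $T$ thus contains at least $|T|-1$ indices with $g_j=0$. Its term in $U$ is at least the smallest $d_j=g_j+d_j$ among these indices, so it can be dropped. A term $g_i-f+f_i$ of $L$ with $g_i=0$ is at most $0$, so it can be dropped too. Since $g-f=\sum_{j\le k}w_j+g-k$, the terms that remain are exactly those stated. ∎
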